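# Design-dependent priors for Bayesian matrix completion in causal panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian factor models are used to impute untreated outcomes in causal panels, and their credible intervals are often read as confidence intervals. We examine this reading in a model with two-way fixed effects, a fixed but unknown number of sufficiently strong factors, and independent homoskedastic sub-Gaussian shocks. For every treatment pattern that stably identifies the model and every locally smooth, rank-penalizing prior, the posterior of a weighted effect on the treated is asymptotically normal with the oracle variance. Its centre, however, is shifted by an explicit amount. Under rotation-invariant priors the shift can drive coverage to zero. An explicit prior built from the treatment pattern removes it for every choice of weights. This dependence on the pattern cannot be avoided: for Gaussian shocks, we give two adoption patterns under which no common sequence of priors, smooth or not, both attains the oracle rate and estimates all contrasts without first-order bias.

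*Matrix completion; Panel data; Bernstein–von Mises theorem; Incidental parameters*

## 1 Introduction

Matrix completion has become a standard way to evaluate policies with panel data. The untreated outcomes of the treated cells are regarded as missing entries of a low-rank matrix and are imputed from the remaining cells (Athey et al., 2021). The method accommodates confounding by latent factors and general treatment patterns. Quantifying its uncertainty is harder.

Heiniger (2024) combines matrix completion with data-driven model selection and with the permutation test of Chernozhukov et al. (2021). The test requires imposing the null hypothesis, which biases the effect estimate. He asks for an inference procedure without such a bias and names the Bayesian approach of Tanaka (2021) as a candidate. Bayesian counterfactual models are already in applied use (Pang et al., 2022), since one posterior selects the rank and gives an interval for every effect of interest. Three questions arise:

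1) Do these intervals have their nominal coverage when treatment is related to the latent factors?

2) If not, is there a prior for which they do, for general treatment patterns and unknown rank?

3) Can that prior be chosen without looking at the treatment pattern?

We answer them in a model without covariates. We assume independent homoskedastic sub-Gaussian shocks, a fixed number of factors whose singular values are at least of order $(N+T)^{3/4}\log(N+T)$, and a pattern that stably identifies the model.

Our main contribution is a Bernstein–von Mises theorem with an explicit shift (Theorem 1). It covers locally smooth priors and all weighted effects on the treated, and it answers the first question in the negative. With one factor and simultaneous adoption, a rotation-invariant prior retains a computable fraction of the bias of difference-in-differences. The remaining bias can be of the order of the standard error even when the factor is strong and the panel is square. It can dominate the standard error when the factor is weaker or the panel is elongated.

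The second question has a positive answer (Theorem 2). The prior is a product of one small determinant for each unit and each period, computed over the untreated cells. Its credible intervals are asymptotically exact and have the oracle length.

The third question has a negative answer (Theorem 3). With Gaussian shocks, two patterns that differ only in the adoption date of one cohort already place incompatible demands on a prior that is to serve all contrasts. This holds for arbitrary priors, including hierarchical and discrete ones.

The closest ideas are the bias-reducing priors of Arellano and Bonhomme (2009) for panels with individual effects, and the argument of Robins and Ritov (1997) that inference may have to use the assignment mechanism. To our knowledge, none of the three results was available for matrix completion. Appendix A gives the background.

Section 2 describes the model and the proposed prior. Section 3 states the theoretical results, Section 4 illustrates the size of the shift, and Section 5 concludes. All proofs are in Appendix B.

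## 2 Bayesian inference within matrix completion estimators

We observe $N$ units over $T$ periods and put $d=N+T$. The binary matrix $W$ records treatment. The treated cells form the set $\mathcal M$ and the untreated cells the set $\mathcal O$. The map $P_{\mathcal O}$ sets all entries outside $\mathcal O$ to zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Limits are taken as $d\to\infty$, and $c,C$ denote positive constants that do not depend on $N$ and $T$.

The outcomes follow
$$
Y=\Theta\circ W+B^*+U,\qquad B^*=L^*+\Gamma^*\mathbf 1_T^\top+\mathbf 1_N(\Delta^*)^\top. \tag{1}
$$
The treatment effects $\Theta$ are unrestricted, and the factor matrix $L^*$ is normalized to have zero row and column sums. The target is
$$
\tau_w=\langle w,\Theta\rangle
$$
for a nonzero weight matrix $w$ supported on $\mathcal M$. The choice $w=W/|\mathcal M|$ gives the average treatment effect on the treated (ATET). Other choices give cohort, event-time and subgroup effects. We condition on $B^*$, $W$ and $w$, so assignment may depend on $B^*$ in any way.

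**Assumption 1 (Regularity of the shocks).** The $U_{it}$ are independent, with mean zero, a common fixed variance $\sigma^2>0$, and uniformly bounded sub-Gaussian norms.

**Assumption 2 (Factor strength).** The rank $r\ge1$ of $L^*$ is fixed. Its smallest nonzero singular value satisfies $s\ge c\,d^{3/4}\log d$, and $\|B^*\|\le d^{C}$.

For strong factors, $s\asymp\sqrt{NT}$, the lower bound asks that the shorter side of the panel exceed the square root of the longer side by a factor of order $\log^2 d$.

Let $\mathcal B_k$ be the set of $N\times T$ matrices that have rank exactly $k$ after removal of row and column means. It is a smooth manifold, and densities on it refer to its surface measure.

**Assumption 3 (Stable identification).** For all $B\in\mathcal B_0\cup\dots\cup\mathcal B_r$,
$$
\|P_{\mathcal O}(B-B^*)\|\ge c\min\{\|B-B^*\|,\,s\}.
$$

This is the only restriction on the pattern. The following lemma gives primitive conditions for it.

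**Lemma 1.** *Suppose that $\max_{it}|L^*_{it}|\le Cs/\sqrt{NT}$.*

*(a) Suppose that the units in $I_0$ are never treated, that nobody is treated in the periods $J_0$, and that the doubly demeaned block $L^*_{I_0\times J_0}$ has $r$-th singular value at least $cs$. Then Assumption 3 holds, whatever the assignment in the other cells.*

*(b) Suppose that the cells are treated independently, with probabilities at most $1-c$, and that $\log d=o(\min\{N,T\})$. Then Assumption 3 holds with probability tending to one.*

Part (a) covers staggered adoption with any number of cohorts, as well as treatment reversals.

Given a prior $\Pi$ for $B$, the posterior is
$$
\Pi(dB\mid Y)\propto\exp\Big\{-\frac{\|P_{\mathcal O}(Y-B)\|^2}{2\sigma^2}\Big\}\,\Pi(dB). \tag{2}
$$
A posterior draw of the effect is $\tau=\langle w,Y-B-U'\rangle$, where $B$ is drawn from (2) and $U'$ has fresh independent $N(0,\sigma^2)$ entries. Credible intervals are equal-tailed, and $\sigma^2$ is treated as known unless stated otherwise.

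We consider mixtures $\Pi=\sum_{k=0}^K\pi_k\Pi_k$, where $K\ge r$ and $\Pi_k$ is a probability measure on $\mathcal B_k$. The weights are
$$
\pi_r=1\quad\text{(known rank)}\qquad\text{or}\qquad \pi_k\propto e^{-kd\log^2d}\quad\text{(unknown rank)}. \tag{3}
$$

For $B\in\mathcal B_k$, let $u\in\mathbb R^{N\times(k+1)}$ be an orthonormal basis of the span of $\mathbf 1_N$ and the columns of the demeaned matrix. Define $v\in\mathbb R^{T\times(k+1)}$ likewise from $\mathbf 1_T$ and the rows. With $u_i$ and $v_t$ denoting the rows of these bases, the *design factor* is
$$
J_{\mathcal O}(B)=\prod_{i=1}^N\det\Big(\sum_{t:(i,t)\in\mathcal O}v_tv_t^\top\Big)^{1/2}\;\prod_{t=1}^T\det\Big(\sum_{i:(i,t)\in\mathcal O}u_iu_i^\top\Big)^{1/2}. \tag{4}
$$
It does not depend on the choice of bases. It retains the diagonal blocks of the Fisher information, one for each unit and period, and is thus a simple relative of the prior of Jeffreys (1946).

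**Definition 1 (Design prior).** Let $K+1$ be the smallest number of untreated cells in any row or column, and let $2\|B^*\|\le\rho\le d^C$. The design prior has the weights (3), and its component $\Pi_k$ has density proportional to $J_{\mathcal O}(B)\mathbf 1\{\|B\|\le\rho\}$.

If the entries of $B^*$ are bounded, one can take $\rho=NT$.

## 3 Theoretical properties

From now on, $u$ and $v$ are the bases belonging to $B^*$. The tangent space of $\mathcal B_r$ at $B^*$ is
$$
\mathcal T=\{av^\top+ub^\top:\ a\in\mathbb R^{N\times(r+1)},\ b\in\mathbb R^{T\times(r+1)}\}.
$$
Under Assumption 3 there is a unique $h\in\mathcal T$ such that $w-P_{\mathcal O}h$ is orthogonal to $\mathcal T$. Put $\omega=P_{\mathcal O}h$ and define
$$
\hat\tau_w=\langle w-\omega,Y\rangle=\tau_w+\langle w-\omega,U\rangle,\qquad \mathrm{se}_w^2=\sigma^2(\|w\|^2+\|\omega\|^2). \tag{5}
$$
This oracle estimator is our benchmark. Among all weights on the untreated cells that exactly balance the true loadings, factors and fixed effects, $\omega$ gives the smallest variance.

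For $z\in\mathcal T$ with $\|z\|\le s/2$, let $B(z)$ be the unique element of $\mathcal B_r$ for which $B(z)-B^*$ has orthogonal projection $z$ on $\mathcal T$. We write $\partial_h$ for the derivative in direction $h$ in this chart.

**Definition 2 (Regular prior).** A mixture with weights (3) is regular at $B^*$ if $\Pi_r$ has a density $p$ with the following properties.

1. $\log p(B^*)\ge-Cd\log d$.
2. The function $z\mapsto\log p(B(z))$ is continuously differentiable on $\|z\|\le\sqrt d\log d$. Its gradient has norm $O(1+d/s)$ at zero and varies by $o(1)$ over this ball.

No condition is placed on $\Pi_k$ for $k\ne r$.

**Theorem 1 (Shifted Bernstein–von Mises theorem).** *Suppose that Assumptions 1–3 hold and that the prior is regular at $B^*$. Let*
$$
b_w=\sigma^2\,\partial_h\log\frac{J_{\mathcal O}}{p}(B^*). \tag{6}
$$
*For every sequence of weights, the total variation distance between the posterior law of $\tau$ and $N(\hat\tau_w+b_w,\mathrm{se}_w^2)$ tends to zero in probability.*

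*Suppose in addition that the shocks are Gaussian or that $\max_{it}|w_{it}-\omega_{it}|=o(\|w-\omega\|)$. Then the credible interval of level $1-\alpha$ covers $\tau_w$ with probability*
$$
\Phi\big(z_{1-\alpha/2}-b_w/\mathrm{se}_w\big)-\Phi\big(-z_{1-\alpha/2}-b_w/\mathrm{se}_w\big)+o(1), \tag{7}
$$
*where $z_{1-\alpha/2}$ is the standard normal quantile.*

Regular priors therefore always give intervals of the right length. Coverage is nominal if and only if $b_w/\mathrm{se}_w\to0$, and any non-negligible shift reduces it.

To compare the design prior with arbitrary priors, we also consider posterior moments. Let $\mathbb E$ average over both the data and a posterior draw $B$. The oracle rate is
$$
\mathbb E\|B-B^*\|^2=O(d),\qquad \sup_{\|w\|=1}\mathbb E\langle w,B-B^*\rangle^2=O(1), \tag{8}
$$
and absence of first-order bias means
$$
\sup_{\|w\|=1}\big|\mathbb E\langle w,B-B^*\rangle\big|\to0. \tag{9}
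$$
These suprema range over all contrasts, including placebo contrasts on untreated cells. For unit weights on $\mathcal M$ we have $\mathrm{se}_w\asymp1$. In that case (9) says that the bias of the posterior mean of the effect is negligible relative to its standard error.

**Theorem 2 (Validity of the design prior).** *Suppose that Assumptions 1–3 hold, and use the design prior with known or unknown rank.*

*(i) The conclusions of Theorem 1 hold with $b_w=0$ for every sequence of weights. They remain true if the posterior uses a consistent estimator in place of $\sigma^2$.*

*(ii) With known $\sigma^2$, properties (8) and (9) hold.*

For the last result, let $N=T=n$ be a multiple of six. Divide the units into consecutive thirds $I_0,I_1,I_2$ and the periods into consecutive thirds $J_0,J_1,J_2$. The units in $I_0$ are never treated. In the first pattern, $I_1$ and $I_2$ both adopt at the start of $J_1$. In the second, $I_2$ adopts only at the start of $J_2$. Let $B^\circ_{it}=(-1)^{i+t}$.

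**Theorem 3 (No prior serves both patterns).** *Let the shocks be Gaussian. Let $\Pi_n$ be any sequence of probability measures on $\mathbb R^{n\times n}$, used as the prior under both patterns.*

*(i) There is a sequence $B^*$ with bounded entries, $r=1$ and $s\asymp n$, satisfying Assumption 3 under both patterns, for which (8) or (9) fails under at least one pattern.*

*(ii) If $\Pi_n$ is supported on $\mathcal B_0\cup\mathcal B_1$, this remains true when (9) is required only for weights supported on the treated cells.*

*(iii) Under each pattern there are weights on the treated cells, not depending on the prior, with the following property. If $B^*=B^\circ$ and $\Pi_n$ is regular at $B^\circ$, then the smaller of the two coverage probabilities has limit superior strictly below $1-\alpha$.*

By Theorem 2, each pattern on its own admits a prior with all the required properties. Theorem 3 concerns the family of weighted effects. It does not exclude a prior that is tuned to the ATET alone under a few given patterns.

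## 4 Illustration

A common default treats all directions in the loading and factor spaces alike, as in Hoff (2007). We call $\Pi_r$ a *rotation-invariant prior* if it draws the following independently:

- the matrix of additive effects, uniformly on the ball of radius $\rho$;
- the left and right singular vectors of $L$, uniformly among orthonormal frames orthogonal to the constant vector;
- the $r$ singular values, from a continuously differentiable density $\kappa$ with $|x\kappa'(x)/\kappa(x)|\le C$ and $\kappa(s)\ge d^{-C}$.

For $r=1$, this includes demeaned Gaussian loadings and factors with a half-Cauchy scale.

Let $N_1$ units be treated in the last $T_1$ periods, and put $N_0=N-N_1$ and $T_0=T-T_1$. Write $L^*_{it}=\lambda_i^\top f_t$. Let $\bar\lambda$ be the mean loading of the treated units minus that of the controls, and $\bar f$ the mean factor after adoption minus that before. Let $S_\lambda$ be the centred sum of squares and products of the control loadings, and $S_f$ that of the pre-treatment factors.

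**Corollary 1 (Simultaneous adoption).** *Suppose that Assumptions 1–3 hold and that the nonzero singular values of $L^*$ are separated by at least $cs$. A rotation-invariant prior with weights (3) is regular, and for the ATET*
$$
b_w=\sigma^2(N_0+T_0)\,\bar\lambda^\top S_\lambda^{-1}S_f^{-1}\bar f+o(\mathrm{se}_w),
$$
$$
\mathrm{se}_w^2=\sigma^2\Big(\frac1{N_1}+\frac1{N_0}+\bar\lambda^\top S_\lambda^{-1}\bar\lambda\Big)\Big(\frac1{T_1}+\frac1{T_0}+\bar f^\top S_f^{-1}\bar f\Big).
$$

The bias of difference-in-differences is $\bar\lambda^\top\bar f$. With one factor, the posterior retains the fraction $\sigma^2(N_0+T_0)/(S_\lambda S_f)$ of it, even if the rank is known.

For a concrete case, take $r=1$ and treat half of the units in half of the periods. Let $\bar\lambda$ equal one standard deviation of the control loadings and $\bar f$ one standard deviation of the pre-treatment factor. Let $\mu$ be the product of these standard deviations, and keep the standardized loadings and factors bounded. Then
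$$
\frac{b_w}{\mathrm{se}_w}=\frac{\sigma}{\mu}\cdot\frac{N+T}{3\sqrt{NT}}+o(1).
$$

**Table 1: Limiting coverage of 95% credible intervals for the ATET**

| Prior | $N/T$ | $\mu=\sigma$ | $\mu=\sigma/2$ | $\mu=\sigma/4$ |
|---|---|---|---|---|
| Rotation-invariant | 1 | 0.90 | 0.73 | 0.24 |
| Rotation-invariant | 4 | 0.87 | 0.62 | 0.08 |
| Rotation-invariant | 16 | 0.71 | 0.19 | 0.00 |
| Design prior | 1, 4, 16 | 0.95 | 0.95 | 0.95 |

*Note: The entries evaluate formula (7). They are not simulation results.*

Under the rotation-invariant prior, coverage tends to zero if $N/T\to\infty$ with $\mu$ fixed, or if $\mu\to0$, within the range of Assumption 2.

## 5 Conclusion

Under Assumptions 1–3, Bayesian matrix completion can select the rank and give asymptotically exact intervals without imposing a null hypothesis. Rotation-invariant priors generally fail to do so under confounding, because their shrinkage of the loadings and factors accumulates over the treated cells. The design factor (4) removes this shift. No single prior removes it for all contrasts under all patterns.

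Several questions remain open. We have not treated covariate selection or heteroskedastic and dependent shocks. We do not claim that the exponent $3/4$ in Assumption 2 is optimal. Finally, our results concern the exact posterior, and efficient samplers for the design prior remain to be studied.

## Appendix A Background on Bayesian inference in causal panel data models

Three lines of work bear on our results.

The first concerns inference in matrix completion. Bai and Ng (2021) and Xiong and Pelger (2023) derive normal approximations for principal component imputations. Choi et al. (2024) obtain inference in low-rank models without estimating the rank. On the Bayesian side, Mai and Alquier (2015) prove estimation rates under random sampling. Tanaka (2021) and Pang et al. (2022) develop posterior samplers for causal panels; see Tolbert (2026) and Bonander et al. (2026) for recent proposals. Estimation rates do not settle coverage, because the shift (6) is compatible with a posterior of the correct spread.

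The second concerns priors with many nuisance parameters. Gaussian approximations of a full posterior typically need the squared dimension to be small relative to the sample size (Katsevich, 2023). This never holds here, since $(N+T)^2\ge4NT$. Castillo and Rousseau (2015) show that the posterior of a functional depends on how the prior changes along the least favourable direction, which is the role of $h$ in (6). Arellano and Bonhomme (2009) characterize priors on individual effects that remove the leading incidental parameter bias. In our problem the incidental parameters enter multiplicatively from both sides, and the target is itself a function of them. The rank weights (3) are complexity weights of the kind used by Gao et al. (2020).

The third concerns the assignment mechanism. Robins and Ritov (1997) show that procedures which ignore known assignment probabilities can fail in high-dimensional models. Hahn et al. (2018) describe confounding induced by regularization. Ray and van der Vaart (2020) and Breunig et al. (2025) adjust priors with an estimated propensity score. The design prior needs only the realized pattern. The proof of Theorem 3 borrows from Clarke and Barron (1994) the link between Jeffreys' prior and a constant Kullback–Leibler risk. The proof of Lemma 1 uses fully observed anchor submatrices, as in Agarwal et al. (2023).

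## Appendix B Proofs

### B.1 Additional notation

We rescale so that $\sigma=1$. The symbols $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm HS}$ denote the operator, nuclear and Hilbert–Schmidt norms, and $\lesssim$ hides constants.

Write $L^*=u_\circ Dv_\circ^\top$ for the singular value decomposition, and take $u=(N^{-1/2}\mathbf 1,u_\circ)$ and $v=(T^{-1/2}\mathbf 1,v_\circ)$. For $z\in\mathcal T$ put
$$
z_0=u_\circ^\top zv_\circ,\qquad z_1=(I-uu^\top)zv_\circ,\qquad z_2=(I-vv^\top)z^\top u_\circ.
$$
The Schur complement formula gives
$$
B(z)=B^*+z+q(z),\qquad q(z)=z_1(D+z_0)^{-1}z_2^\top\perp\mathcal T.
$$
Let $q_2(z)=z_1D^{-1}z_2^\top$, and denote derivatives by primes. For $\|z\|\le s/2$ and unit $e\in\mathcal T$,
$$
\begin{aligned}
&\|q(z)\|_*\lesssim\|z\|^2/s, &&\|q'(z)e\|_*\lesssim\|z\|/s,\\
&\|q(z)-q_2(z)\|_*\lesssim\|z\|^3/s^2,\qquad &&\|(q'-q_2')(z)e\|_*\lesssim\|z\|^2/s^2.
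\end{aligned}\tag{B.1}
$$
Moreover, $q''$ has norm $O(1/s)$. In the chart, surface measure has density $j(z)=\det(I+q'(z)^*q'(z))^{1/2}\ge1$. Since $\dim\mathcal T\lesssim d$,
$$
\|\nabla\log j(z)\|\lesssim d\|z\|/s^2. \tag{B.2}
$$

The spaces entering $J_{\mathcal O}(B(z))$ have the bases
$$
u(z)=u+\big(0,\ z_1(D+z_0)^{-1}\big),\qquad v(z)=v+\big(0,\ z_2(D+z_0)^{-\top}\big). \tag{B.3}
$$
For bases that are not orthonormal, each determinant in (4) is divided by the corresponding full Gram determinant.

Let $P_{\mathcal T}$ be the orthogonal projection on $\mathcal T$, and let $A=P_{\mathcal T}P_{\mathcal O}$, acting on $\mathcal T$. Applying Assumption 3 to $B(\epsilon z)$ and letting $\epsilon\to0$ gives $c^2I\preceq A\preceq I$. Taking $z$ supported on a single row or column shows that
$$
G_i=\sum_{t:(i,t)\in\mathcal O}v_tv_t^\top,\qquad H_t=\sum_{i:(i,t)\in\mathcal O}u_iu_i^\top
$$
have eigenvalues in $[c^2,1]$. In particular, $K\ge r$ in Definition 1.

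### B.2 Proof of Theorem 1

We normalize $\|w\|=1$. Then $h=A^{-1}P_{\mathcal T}w$ and $\omega$ have bounded norms. Until the last step, $w$ need not be supported on $\mathcal M$, and all bounds are uniform in $w$.

The proof uses three lemmas. The first localizes the posterior, the second transfers concentration to it from a Gaussian measure, and the third computes the effect of curvature.

**Lemma B.1 (Localization).** *There are a constant $C_1$ and an event $\mathcal E$ of probability $1-O(e^{-d})$ with the following property. On $\mathcal E$, we have $\|P_{\mathcal O}U\|_{\rm op}\lesssim\sqrt d$, and the posterior mass outside $\{B(z):\|z\|\le R\}$ is $O(e^{-d})$, where $R=C_1\sqrt{d\log d}$.*

*Proof.* The operator norm bound is Theorem 4.4.5 of Vershynin (2018). It implies $\|P_{\mathcal O}U\|\lesssim\sqrt{NT}$.

We use the fact that $m$ real polynomials of degree at most two in $\nu$ variables realize at most $(Cm)^\nu$ sign patterns (Warren, 1968; Pollack and Roy, 1993). The entries of a matrix $X$ of rank at most $k$ are quadratic polynomials in $kd$ variables. Compare them with a grid of mesh $1/(NT)$ on $[-1,1]$. It follows that the unit-norm matrices of the form $P_{\mathcal O}X$ have an $(NT)^{-1/2}$-net with at most $e^{Ckd\log d}$ elements. A sub-Gaussian union bound over these nets and over $k\ge1$ gives, with probability $1-O(e^{-d})$,
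$$
\langle U,P_{\mathcal O}X\rangle\lesssim\sqrt{\operatorname{rank}(X)\,d\log d}\;\|P_{\mathcal O}X\|\qquad\text{for all }X.
$$
Let $\mathcal E$ be the event on which both bounds hold.

For $B\in\mathcal B_k$, the matrix $\Xi=B-B^*$ has rank at most $k+r+2$. On $\mathcal E$, the log likelihood ratio therefore satisfies
$$
\langle U,P_{\mathcal O}\Xi\rangle-\tfrac12\|P_{\mathcal O}\Xi\|^2\le C(k+r+2)d\log d-\tfrac14\|P_{\mathcal O}\Xi\|^2. \tag{B.4}
$$
On $\{B(z):\|z\|\le1\}$, the log likelihood ratio is at least $-C\sqrt d$ and $\log p\ge-Cd\log d$. The unit ball of $\mathcal T$ has volume at least $e^{-Cd\log d}$. Hence the likelihood ratio integrates to at least $e^{-Cd\log d}$ under $\Pi_r$.

We now bound three posterior masses with (3) and (B.4).

- The ranks $k>r$ have mass at most $\sum_{k>r}\exp\{-(k-r)d\log^2d+Ckd\log d\}$.
- If $k<r$, then $\|\Xi\|\ge s$. By Assumption 3, these ranks have mass at most $\exp\{Cd\log^2d-c^2s^2/4\}$.
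- The set $\{B\in\mathcal B_r:\|\Xi\|>R\}$ has mass at most $\exp\{Cd\log d-c^2R^2/4\}$, again by Assumption 3 and because $R<s$ eventually.

For large $C_1$ all three are $O(e^{-d})$. Every remaining $B$ equals $B(z)$ with $\|z\|\le\|\Xi\|\le R$. ∎

By Assumption 2,
$$
R/s\to0\qquad\text{and}\qquad R^3/s^2\to0. \tag{B.5}
$$

**Lemma B.2 (Tilted Gaussian measures).** *Let $\gamma$ be Gaussian with covariance at most $c^{-2}I$, let $V$ be $\ell$-Lipschitz, and let $\pi\propto e^{-V}\gamma$ be a probability measure. For every $\eta$-Lipschitz function $F$ and every $x>0$,*
$$
\pi\big(|F-E_\gamma F|>\eta x\big)\le2\exp\{\ell^2/c^2-c^2x^2/4\}.
$$
*In particular, $E_\pi(F-E_\gamma F)^2\lesssim\eta^2(1+\ell^2)$.*

*Proof.* We may assume $E_\gamma V=0$, so that $E_\gamma e^{-V}\ge1$. Gaussian concentration gives $E_\gamma e^{-2V}\le e^{2\ell^2/c^2}$ and $\gamma(|F-E_\gamma F|>\eta x)\le2e^{-c^2x^2/2}$. The Cauchy–Schwarz inequality yields the tail bound, and integration yields the moment bound. ∎

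Define
$$
\hat z=A^{-1}P_{\mathcal T}P_{\mathcal O}U,\qquad\gamma=N(\hat z,A^{-1}),
$$
$$
F_0(z)=\langle w,q_2(z)\rangle,\qquad F_1(z)=\langle\omega,q_2(z)\rangle-\langle P_{\mathcal O}(U-z),q_2'(z)h\rangle.
$$

**Lemma B.3 (Curvature).** *As functions of $U$, both $E_\gamma F_0$ and $E_\gamma F_1-\partial_h\log J_{\mathcal O}(B^*)$ have $L^2$ norm $O(\sqrt d/s)$.*

*Proof.* Let $g\sim N(0,A^{-1})$. Since $q_2$ is quadratic, $E_\gamma F_0=\langle w,q_2(\hat z)+Eq_2(g)\rangle$ and
$$
E_\gamma F_1=F_1(\hat z)+\Big[\langle\omega,Eq_2(g)\rangle+E\langle P_{\mathcal O}g,q_2'(g)h\rangle\Big]. \tag{B.6}
$$

*The terms depending on $U$.* Both $F_0(\hat z)$ and $F_1(\hat z)$ are quadratic forms in $U$ of rank $O(d)$ and operator norm $O(1/s)$. By Assumption 1, their variances are $O(d/s^2)$.

The covariance of $\hat z$ is $A^{-1}$, so $Eq_2(\hat z)=Eq_2(g)$. For unit vectors $x$ and $y$,
$$
|x^\top Eq_2(g)y|\le s^{-1}E\big(\|g_1^\top x\|\,\|g_2^\top y\|\big)\lesssim1/s.
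$$
Hence $\|Eq_2(g)\|\lesssim\sqrt d/s$. The least squares residual $P_{\mathcal O}(U-\hat z)$ is uncorrelated with $\hat z$, and $q_2'(\hat z)h$ is linear in $\hat z$. The second term of $F_1(\hat z)$ therefore has mean zero. Only the last term of (B.6) remains.

*The covariance of $g$.* Identify $\mathcal T$ isometrically with the pairs $(a,b)$ satisfying $v^\top b=0$, through $z=av^\top+ub^\top$. This subspace has codimension $(r+1)^2$ in the space of all pairs. We have
$$
\|P_{\mathcal O}z\|^2=\sum_ia_i^\top G_ia_i+\sum_tb_t^\top H_tb_t+2\sum_{(i,t)\in\mathcal O}(a_i^\top v_t)(u_i^\top b_t).
$$
The last form has bounded Hilbert–Schmidt norm, because $\sum_{i,t}\|u_i\|^2\|v_t\|^2=(r+1)^2$.

Let $A_0$ be block diagonal with blocks $G_i$ and $H_t$, and extend $A$ by the identity on the complement of the subspace. Then $\|A-A_0\|_{\rm HS}=O(1)$, and both operators have bounded inverses. Consequently,
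$$
\|\operatorname{Cov}(g)-A_0^{-1}\|_{\rm HS}=O(1). \tag{B.7}
$$

*The last term of (B.6).* Let $\dot u=(0,h_1D^{-1})$ and $\dot v=(0,h_2D^{-1})$ be the derivatives of (B.3) at zero in direction $h$. Their norms are $O(1/s)$, and
$$
q_2'(z)h=(I-uu^\top)a\dot v^\top+\dot ub^\top(I-vv^\top).
$$
Dropping the two projections changes $\langle P_{\mathcal O}z,q_2'(z)h\rangle$ by a form of bounded rank and operator norm $O(1/s)$. What remains is
$$
\sum_{(i,t)\in\mathcal O}(a_i^\top v_t+u_i^\top b_t)(a_i^\top\dot v_t+\dot u_i^\top b_t),
$$
a form of Hilbert–Schmidt norm $O(\sqrt d/s)$. By (B.7), we may compute its expectation under the covariance $A_0^{-1}$ at a cost of $O(\sqrt d/s)$. The result is
$$
\sum_{(i,t)\in\mathcal O}\big(\dot v_t^\top G_i^{-1}v_t+\dot u_i^\top H_t^{-1}u_i\big).
$$
This equals $\partial_h\log J_{\mathcal O}(B^*)$, as one sees by differentiating (4) and using $u^\top\dot u=0$ and $v^\top\dot v=0$. ∎

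The last display also shows that $|b_w|\lesssim1+d/s$. We now complete the proof of the theorem, working on $\mathcal E$.

*Step 1: The posterior is a tilted Gaussian.* On the ball $\|z\|\le R$, the posterior of $z$ is proportional to $e^{-V}\gamma$, where
$$
V(z)=-\langle P_{\mathcal O}(U-z),q(z)\rangle+\tfrac12\|P_{\mathcal O}q(z)\|^2-\log p(B(z))-\log j(z).
$$
For $e\in\mathcal T$,
$$
\partial_eV=\langle P_{\mathcal O}e,q\rangle-\langle P_{\mathcal O}(U-z-q),q'e\rangle-\partial_e\log p-\partial_e\log j.
$$
We bound the terms containing $U$ by $|\langle P_{\mathcal O}U,X\rangle|\le\|P_{\mathcal O}U\|_{\rm op}\|X\|_*$. Then (B.1), (B.2), (B.5) and regularity of the prior give three facts, uniformly on the ball:

- $V$ is Lipschitz with constant $\ell\lesssim1+R^2/s$;
- $F_0$ and $F_1$ are Lipschitz with constant $\eta\lesssim R/s$;
- $\partial_hV=F_1-\partial_h\log p(B^*)+o(1)$ and $\langle w,q\rangle=F_0+o(1)$.

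Extend $V$, $F_0$ and $F_1$ from the ball to $\mathcal T$ by composing them with the metric projection onto the ball. Denote the extensions by a tilde, and let $\pi\propto e^{-\tilde V}\gamma$.

Elements of $\mathcal T$ have bounded rank, so $\|\hat z\|\lesssim\sqrt d$ and $E_\gamma\|z\|\lesssim\sqrt d$. Since $\ell=o(R)$, Lemma B.2 applied to $\|z\|$ shows that both $\pi$ and $\gamma$ give mass $O(e^{-d})$ to the complement of the ball. By Lemma B.1, $\pi$ and the posterior thus agree up to $O(e^{-d})$ in total variation. The relevant moments are polynomial in $d$, so also $E_\gamma\tilde F_m=E_\gamma F_m+o(1)$ for $m=0,1$.

*Step 2: The tilt is nearly linear in direction $h$.* By (B.5), $\eta(1+\ell)\to0$. Put $\varepsilon=\partial_h\tilde V-b_w$. Outside the ball, $|\varepsilon|\lesssim\ell+|b_w|$. Lemmas B.2 and B.3 therefore give
$$
E\Big[\mathbf 1_{\mathcal E}\,E_\pi\big(\varepsilon^2+\langle w,q(z)\rangle^2\mathbf 1\{\|z\|\le R\}\big)\Big]\to0. \tag{B.8}
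$$

*Step 3: Integration by parts.* Let $Z=\langle w,z\rangle-\langle\omega,U\rangle+b_w$. Since $Ah=P_{\mathcal T}w$, the log density of $\pi$ has derivative $-(Z+\varepsilon)$ in direction $h$, and $\partial_hZ=\|\omega\|^2$. For smooth $\phi$ with bounded derivative, we obtain the Stein identity
$$
E_\pi[(Z+\varepsilon)\phi(Z)]=\|\omega\|^2E_\pi\phi'(Z). \tag{B.9}
$$
Let $\chi(x)=E_\pi e^{\mathrm ixZ}$. Then (B.9) gives $|\chi'(x)+x\|\omega\|^2\chi(x)|\le E_\pi|\varepsilon|$, and hence
$$
\big|\chi(x)-e^{-x^2\|\omega\|^2/2}\big|\le|x|\,E_\pi|\varepsilon|. \tag{B.10}
$$

*Step 4: The treatment effect.* Now let $w$ be supported on $\mathcal M$. Since $B^*\in\mathcal T$,
$$
\tau-\hat\tau_w-b_w=-Z-\langle w,q(z)\rangle-\langle w,U'\rangle.
$$
Pass to a subsequence along which $\|\omega\|$ converges. By (B.8) and (B.10), the posterior law of the first two terms converges weakly, in probability, to $N(0,\lim\|\omega\|^2)$. The third term is an independent standard normal variable. Convolution with it turns weak convergence into convergence in total variation. Every subsequence has such a further subsequence, which proves the first claim.

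The endpoints of the credible interval are therefore $\hat\tau_w+b_w\pm z_{1-\alpha/2}\mathrm{se}_w+o_P(\mathrm{se}_w)$. By (5), $(\hat\tau_w-\tau_w)/\mathrm{se}_w$ is standard normal, either exactly or in the limit by Lindeberg's theorem. This gives (7). ∎

### B.3 Proof of Theorem 2

We use the following form of surface measure (Díaz-García et al., 1997). Apply the singular value decomposition to the demeaned part of $B$, viewed as an $(N-1)\times(T-1)$ matrix. Then surface measure on $\mathcal B_r$ is the product of Lebesgue measure on the additive effects, invariant measures on the two frames, and
$$
2^{-r}\prod_{l=1}^rs_l^{\,d-2-2r}\prod_{l<m}(s_l^2-s_m^2)\,ds,\qquad s_1>\dots>s_r>0. \tag{B.11}
$$
The total mass of each frame measure is a product of $r$ sphere areas and is bounded.

*Part (i).* By (B.11), the set $\{B\in\mathcal B_r:\|B\|\le\rho\}$ has measure at most $e^{Cd\log d}$. Moreover, $J_{\mathcal O}\le1$ and $J_{\mathcal O}(B^*)\ge c^{(r+1)d}$. Hence $\log p(B^*)\ge-Cd\log d$.

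On $\|z\|\le\sqrt d\log d$, the constraint $\|B(z)\|\le\rho$ is inactive. By (B.3), $\log J_{\mathcal O}(B(z))$ is a sum of $2d$ terms of the form $\pm\frac12\log\det$. The matrices involved have order $r+1$ and eigenvalues bounded above and away from zero. Their first and second derivatives are $O(1/s)$ and $O(1/s^2)$.

The gradient of $\log p$ is thus $O(d/s)$, and it varies by $O(d^{3/2}\log d/s^2)=o(1)$. The design prior is regular, and $b_w=0$ by (6).

Suppose now that the posterior uses a variance $\hat\sigma^2$ that tends to one in probability. The likelihood part of $V$ is divided by $\hat\sigma^2$. The covariance of $\gamma$ is multiplied by $\hat\sigma^2$, and so is the bracket in (B.6). These two factors cancel. The event $\mathcal E$ and the forms $F_m(\hat z)$ do not involve $\hat\sigma^2$. Steps 1–4 are otherwise conditional on the data and uniform over $\hat\sigma^2\in[1/2,2]$. They give the same limit with the variance multiplied by $\hat\sigma^2$.

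*Part (ii).* The design prior is supported on $\|B\|\le d^C$, and $\pi$ has moments that are polynomial in $d$. Events of probability $O(e^{-d})$ are therefore negligible in the following expectations.

Taking $\phi=1$ and $\phi(Z)=Z$ in (B.9) gives
$$
E_\pi Z=-E_\pi\varepsilon,\qquad E_\pi Z^2\lesssim1+E_\pi\varepsilon^2.
$$
On the ball,
$$
\langle w,B-B^*\rangle=\langle\omega,U\rangle+Z+\langle w,q(z)\rangle.
$$
Together with (B.8), this proves (9) and the second part of (8).

Finally, $\|B(z)-B^*\|\le2\|z\|$ on the ball, and Lemma B.2 gives $E_\pi\|z\|^2\lesssim d+\ell^2\lesssim d$. This proves the first part of (8). ∎

### B.4 Proof of Theorem 3

Let $\mathcal O_1$ and $\mathcal O_2=\mathcal O_1\cup(I_2\times J_1)$ be the two sets of untreated cells. If the posterior mean were unbiased under both patterns, the loss from predicting the block $I_2\times J_1$ would be nearly constant in $B^*$. We construct a family on which it cannot be.

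*Step 1: The family.* Split each group of units into consecutive pairs. Let $\zeta\in[1,\bar\zeta]$, with the constant $\bar\zeta$ chosen below, and let $\theta\in[\pi/6,\pi/3]^{n/6}$. Put $m=\{(3\zeta^2-\zeta^{-2})/2\}^{1/2}$. Define $B_{\zeta,\theta}=\lambda f^\top$ by
$$
(-1)^i\lambda_i=\begin{cases}1/\zeta& i\in I_0,\\ \sqrt2\,m\cos\theta_l& i\text{ in pair }l\text{ of }I_1,\\ \sqrt2\,m\sin\theta_l& i\text{ in pair }l\text{ of }I_2,\end{cases}
\qquad
(-1)^tf_t=\begin{cases}1/\zeta& t\in J_0,\\ m& t\notin J_0.\end{cases}
$$
Both vectors sum to zero within each third, and $\|\lambda\|=\|f\|=\zeta\sqrt n$. The family has bounded entries and $s\asymp n$. By Lemma 1(a), it satisfies Assumption 3 uniformly under both patterns. At $\zeta=1$ and $\theta_l\equiv\pi/4$ it equals $B^\circ$.

Consider a straight path in $(\zeta,\theta)$ over the unit interval, starting from this point. Its velocity $\dot B$ lies in the tangent space at the current point and satisfies $\|\dot B\|\lesssim n$.

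*Step 2: The velocity corresponds to a treatment effect.* Along the path, $\lambda_i\|f\|$ is constant for $i\in I_0$, and $f_t\|\lambda\|$ is constant for $t\in J_0$. Row and column sums remain zero. With $u$ and $v$ the bases at the current point, it follows that $\dot Bv$ vanishes on the rows $I_0$ and $u^\top\dot B$ vanishes on the columns $J_0$.

Fix either pattern and put $g=P_{\mathcal O}\dot B$. The rows $I_0$ and the columns $J_0$ are entirely untreated, so $g$ has the same two properties. It also has bounded rank.

Choose $\alpha$ supported on the rows $I_1$ and $\varphi$ supported on the rows $J_2$, of bounded norm, with $u^\top\alpha=I$ and $v^\top\varphi=I$. Define
$$
w=gv\varphi^\top+\alpha u^\top g-\alpha u^\top gv\varphi^\top. \tag{B.12}
$$
This matrix is supported on $(I_1\cup I_2)\times J_2$ and $I_1\times(J_1\cup J_2)$, which are treated under both patterns. It satisfies $\|w\|\lesssim n$. The difference
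$$
g-w=(I-\alpha u^\top)\,g\,(I-v\varphi^\top)
$$
is orthogonal to $\mathcal T$ and has nuclear norm $O(n)$. In particular, the direction $h$ belonging to $w$ is $\dot B$.

*Step 3: Bias is the gradient of a predictive loss.* For $k=1,2$, let $M_k$ be the prior predictive density of the cells $\mathcal O_k$. Let $\mathrm{KL}_k(B^*)$ be the Kullback–Leibler divergence of their true law from $M_k$.

Tweedie's formula states that $\nabla\log M_k(Y)=E[P_{\mathcal O_k}(B-Y)\mid Y_{\mathcal O_k}]$. The function $\log M_k(Y)+\|P_{\mathcal O_k}Y\|^2/2$ is convex with at most quadratic growth, so this gradient grows at most linearly. We may thus differentiate under the expectation:
$$
\nabla\mathrm{KL}_k(B^*)=-\mathbb E_k\,P_{\mathcal O_k}(B-B^*). \tag{B.13}
$$
Here $\mathbb E_k$ refers to pattern $k$.

Put $\mathcal R=\mathrm{KL}_2-\mathrm{KL}_1$. By the chain rule, $\mathcal R(B^*)$ is the expected divergence of the law of the block $I_2\times J_1$ from its posterior predictive law under the first pattern. Convexity of the divergence gives
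$$
\mathcal R(B^*)\le\tfrac12\mathbb E_1\|B-B^*\|^2.
$$
Suppose, for a contradiction, that (8) and (9) hold under both patterns for all sequences described in part (i). Then $\mathcal R(B^\circ)\le C_0n$ for a constant $C_0$ that does not depend on $\bar\zeta$.

*Step 4: A lower bound on the loss.* Fix $\zeta=\bar\zeta$, and draw the $\theta_l$ independently and uniformly. The average loss of any predictive law is at least the conditional mutual information:
$$
E_\theta\mathcal R(B_{\bar\zeta,\theta})\ge\mathrm I(\theta;Y_{\mathcal O_2})-\mathrm I(\theta;Y_{\mathcal O_1}).
$$
Both terms are sums over the $n/6$ independent groups of four rows. In the rest of this step, $C$ does not depend on $\bar\zeta$. Note that $\bar\zeta^2\le m^2\le\frac32\bar\zeta^2$.

Under the first pattern, the mean of one group moves with $\theta_l$ at squared speed $4m^2n/(3\bar\zeta^2)\le2n$. Divide the range of $\theta_l$ into $\lceil\sqrt n\rceil$ equal intervals. Within each interval, the means differ by $O(1)$. The group therefore carries information at most $\log\sqrt n+C$.

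Under the second pattern, the two rows in $I_2$ provide on $J_1$ an observation of $2m^2\sqrt{n/3}\,\sin\theta_l$ in standard normal noise. Adding independent noise does not reduce differential entropy. The group therefore carries information at least $\log(\bar\zeta^2\sqrt n)-C$.

Hence
$$
E_\theta\mathcal R(B_{\bar\zeta,\theta})\ge\frac n6\,(2\log\bar\zeta-C).
$$
Choose the constant $\bar\zeta$ so that the right side is at least $(C_0+1)n$. For every $n$, some $\theta$ then satisfies $\mathcal R(B_{\bar\zeta,\theta})-\mathcal R(B^\circ)\ge n$.

*Step 5: Parts (i) and (ii).* By the mean value theorem and (B.13), the path to this endpoint contains a point $B^*$ at which
$$
\max_{k=1,2}\big|\mathbb E_k\langle P_{\mathcal O_k}\dot B,B-B^*\rangle\big|\ge n/2. \tag{B.14}
$$
Since $\|\dot B\|\lesssim n$, this contradicts (9) and proves (i).

For (ii), let $B\in\mathcal B_0\cup\mathcal B_1$ and $\Xi=B-B^*$. Take unit vectors $x\perp u$ and $y\perp v$. The $2\times2$ matrix $(u_\circ,x)^\top B(v_\circ,y)$ is singular, so
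$$
s\,x^\top\Xi y=(x^\top\Xi v_\circ)(u_\circ^\top\Xi y)-(x^\top\Xi y)(u_\circ^\top\Xi v_\circ).
$$
By (8) and the Cauchy–Schwarz inequality, $|\mathbb E_k\,x^\top\Xi y|=O(1/n)$, uniformly in $x$ and $y$. Summing over the singular value decomposition of $g-w$ gives $\mathbb E_k\langle g-w,\Xi\rangle=O(1)$.

Thus (B.14) holds with $n/3$ on the right when $P_{\mathcal O_k}\dot B$ is replaced by the weights (B.12). These are supported on treated cells and have norm $O(n)$. This contradicts the restricted form of (9) and proves (ii).

*Step 6: Part (iii).* Keep $\theta_l\equiv\pi/4$. The factors of $J_{\mathcal O_1}$ and $J_{\mathcal O_2}$ differ only for the units $I_2$ and the periods $J_1$. For each of them, the ratio of determinants is $2(1+\zeta^2m^2)$. Therefore
$$
\log(J_{\mathcal O_2}/J_{\mathcal O_1})=\frac n3\log(1+3\zeta^4),
$$
whose derivative at $\zeta=1$ equals $n$.

Take the weights (B.12) for the velocity in $\zeta$ at $B^\circ$. By Step 2, they have the same direction $h$ under both patterns. The prior thus cancels from the difference of the two shifts (6), and this difference equals $n$. Both standard errors are $O(n)$. The larger of the two ratios $|b_w|/\mathrm{se}_w$ stays bounded away from zero, and (7) completes the proof. ∎

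### B.5 Proof of Corollary 1

By (B.11), the rotation-invariant prior satisfies near $B^*$
$$
\log p=\text{const}-d\sum_l\log s_l+\Big[\sum_l\log\{s_l^{2+2r}\kappa(s_l)\}-\sum_{l<m}\log(s_l^2-s_m^2)\Big].
$$
The bracket has gradient $O(1/s)$, because the singular values are separated. By (B.3),
$$
\prod_ls_l=|\det(D+z_0)|\,\det\big(u(z)^\top u(z)\big)^{1/2}\det\big(v(z)^\top v(z)\big)^{1/2}.
$$
Regularity now follows as in Section B.3. The bracket contributes $O(\|h\|/s)=o(\mathrm{se}_w)$ to the shift.

Centre the loadings at the control mean and the factors at the pre-treatment mean. This changes only the additive effects. Collect them in matrices $\Lambda$ and $F$. We compute with $w=W$ and divide by $N_1T_1$ at the end. Put
$$
\xi=N_1S_\lambda^{-1}\bar\lambda,\qquad\psi=T_1S_f^{-1}\bar f,\qquad x=\frac{N_1}{N_0}\mathbf 1+\Lambda\xi,\qquad y=\frac{T_1}{T_0}\mathbf 1+F\psi.
$$
Let $a$ equal $1$ on the treated units and $-x$ on the controls. Let $b$ equal $1$ after adoption and $-y$ before. Then $a\perp(\mathbf 1,\Lambda)$ and $b\perp(\mathbf 1,F)$.

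The matrix $h=ay^\top+x(y+b)^\top$ lies in $\mathcal T$. A check of the four blocks shows that $w-P_{\mathcal O}h=ab^\top$, which is orthogonal to $\mathcal T$. Hence $h$ is the direction belonging to $w$, and $\mathrm{se}_w=\|a\|\|b\|$. This gives the variance formula.

Up to additive effects, $h$ moves the loadings by $\dot\Lambda=a\psi^\top$ and the factors by $\dot F=(y+b)\xi^\top$. On any set of units, the derivative of half the log Gram determinant of $(\mathbf 1,\Lambda)$ is the trace of the slope matrix in the regression of $\dot\Lambda$ on $(\mathbf 1,\Lambda)$. The same holds for the periods.

With $e=\xi^\top\psi$, these derivatives are $0$ for all units, $-e$ for the controls, $e$ for all periods, and $0$ for the pre-treatment periods. Therefore
$$
\partial_h\log J_{\mathcal O}=-(N_1+T_1)e,\qquad\partial_h\sum_l\log s_l=e.
$$
The shift (6) is $(N_0+T_0)e+o(\mathrm{se}_w)$. Dividing by $N_1T_1$ gives the claim. ∎

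### B.6 Proof of Lemma 1

Each $\mathcal B_k$ is invariant under adding fixed effects, so we may take $B^*=L^*$. Put $\vartheta=s/\sqrt{NT}$, and border each matrix as
$$
B^+=\begin{pmatrix}0&\vartheta\mathbf 1^\top\\ \vartheta\mathbf 1&B\end{pmatrix}.
$$
If $B\in\mathcal B_k$, then $B^+$ has rank $k+2$. For ordered tuples $I$ of $r+1$ units and $J$ of $r+1$ periods, let $B^+_{IJ}$ be the bordered submatrix.

Call $(I,J)$ an *anchor* for the cell $(i,t)$ if the cells in $I\times J$, $\{i\}\times J$ and $I\times\{t\}$ are untreated and $(L^*)^+_{IJ}$ has smallest singular value at least $c_1\vartheta$.

*Step 1: Many anchors imply Assumption 3.* Suppose that, for each treated cell, at least a fraction $c_1$ of all pairs $(I,J)$ are anchors. Let $B\in\mathcal B_k$ with $k\le r$, and put $\Xi=B-L^*$ and $X=P_{\mathcal O}\Xi$. It suffices to consider $\|X\|\le c_2s$ for a small constant $c_2$.

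The average of $\|X_{IJ}\|^2$ over all pairs is $(r+1)^2\|X\|^2/(NT)$. By Markov's inequality, at least a fraction $c_1/2$ of all pairs are anchors with $\|X_{IJ}\|\le c_1\vartheta/2$. For such an anchor $B^+_{IJ}$ is invertible, and the rank bound forces
$$
B_{it}=(\vartheta,B_{iJ})\,(B^+_{IJ})^{-1}\,(\vartheta,B_{It}^\top)^\top.
$$
The same identity holds for $L^*$. Subtracting and using $|L^*_{it}|\lesssim\vartheta$, we get
$$
\Xi_{it}^2\lesssim\|X_{iJ}\|^2+\|X_{It}\|^2+\|X_{IJ}\|^2+\|X_{iJ}\|^2\|X_{It}\|^2/\vartheta^2.
$$
The average of the right side over these anchors is at most $2/c_1$ times its average over all pairs. In the latter, $I$ and $J$ vary independently. Summing over the treated cells yields
$$
\|\Xi\|^2\lesssim\|X\|^2+\|X\|^4/s^2\lesssim\|X\|^2,
$$
as required.

*Step 2: Part (a).* Writing $L^*=\Lambda F^\top$, we have
$$
|\det(L^*)^+_{IJ}|=\vartheta^2\,|\det(\mathbf 1,\Lambda_I)|\,|\det(\mathbf 1,F_J)|.
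$$
By the Cauchy–Binet formula, the sum of the squared determinants over tuples within $I_0\times J_0$ is at least $\vartheta^4|I_0||J_0|(cs)^{2r}$. The entry bound and the assumption on the block imply $|I_0||J_0|\gtrsim NT$. The sum is therefore at least a constant times $(NT)^{r+1}\vartheta^{2(r+2)}$.

Each determinant is $O(\vartheta^{r+2})$. So a fixed positive fraction of all pairs lie in $I_0\times J_0$ and have determinant of order $\vartheta^{r+2}$. Their entries are $O(\vartheta)$, so their smallest singular value is of order $\vartheta$. They are anchors for every cell.

*Step 3: Part (b).* The same computation for the whole panel shows that a fixed positive fraction of all pairs satisfy the singular value condition. Fix $(i,t)$ and discard the vanishing fraction of pairs that contain $i$ or $t$. Each remaining pair is an anchor with probability at least $c^{(r+2)^2}$.

Changing the assignment of one cell changes the fraction of anchors among these pairs by $O(1/T)$ if the cell is in row $i$, by $O(1/N)$ if it is in column $t$, and by $O(1/(NT))$ otherwise. By the bounded differences inequality, this fraction is at least half its mean with probability at least $1-\exp\{-c\min(N,T)\}$. A union bound over the $NT$ cells and Step 1 complete the proof. ∎
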